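# A trade-off between communication rounds and multiplier updates in strongly convex distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how often a distributed first-order algorithm must do something other than average and descend. The agents minimize a smooth, strongly convex average of functions with condition number $\kappa\ge10^4$, to accuracy $\varepsilon\le1/\kappa$, over a network with inverse spectral gap $\chi$. They may freely form convex combinations and take local gradient steps of the usual length, but may form general linear combinations only $S$ times. We call these occasions multiplier updates. With $\ell=\log(1/\varepsilon)$ and $S+1\le\sqrt\kappa\,\ell/(500\log\kappa)$, we show that the optimal number of communication rounds is $\kappa\chi\ell^2/(S+1)$, up to powers of $\log\kappa$. For $S+1\le\ell/(16\log\kappa)$ the bounds match up to absolute constants. The upper bound holds on every network and needs no convexity of the individual functions. The lower bound holds on every vertex-transitive network with $\chi\ge2$, if the agents use common coefficients and a fixed consensus matrix. For large $\chi$ it also holds, with no restriction on the coefficients, on a network of exponential size.

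## I. Introduction

Networks of sensors, vehicles or processors often have to agree on a decision whose cost is known only in pieces. In the standard formulation, $N$ agents solve
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
where agent $i$ knows only $f_i$ and communicates only with its neighbors.

The best known algorithms for this problem combine a gradient step with an averaging step [2], [3], as in
$$x_{i,k+1}=\sum_j a_{ij}\big(x_{j,k}-\alpha\nabla f_j(x_{j,k})\big),\tag{1}$$
where $(a_{ij})$ is a stochastic matrix. Matei and Baras [1] showed that, with a constant step-size, these consensus-based algorithms generally miss the minimizer. They proposed the Lagrangian iteration
$$\mathbf x_{k+1}=\mathbf x_k-\alpha\big(\nabla F(\mathbf x_k)+\mathcal L'\boldsymbol\lambda_k\big),\qquad \boldsymbol\lambda_{k+1}=\boldsymbol\lambda_k+\alpha\mathcal L\mathbf x_k,\tag{2}$$
where $\mathcal L$ is a graph Laplacian. This iteration converges locally to the minimizer at a linear rate. Their comparison raises the question of how much the multipliers gain over the best possible use of averaging, and how often they must be updated to obtain that gain.

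Many other exact algorithms followed, for example [4], [5]. For algorithms that may combine gradients and messages linearly at every step, the worst-case number of communication rounds is $\Theta(\sqrt{\kappa\chi}\,\ell)$ [6]–[8]. Here $\kappa$ is the condition number, $\chi$ the inverse spectral gap, and $\ell=\log(1/\varepsilon)$. At the other extreme, (1) with an increasing number of averaging steps reaches accuracy $\varepsilon$ in $O(\ell^2)$ rounds for fixed $\kappa$ and $\chi$ [9].

The known negative results do not answer the question. The lower bounds of [6], [7] make no distinction between convex and general linear combinations. The results [5, Theorem 6] and [10, Corollary 6] concern agents that store a single vector. The lower bounds for federated averaging [11] and for step-size schedules [12] concern particular iterations.

In this paper we treat the steps that leave the convex hull as a resource, in analogy with negations in Boolean circuits [13]. We call them *multiplier updates*. They include dual ascent, gradient tracking, momentum and very long gradient steps. Averaging, ordinary gradient steps, proximal steps and memory are unlimited.

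Let $T^*(S)$ be the number of rounds needed when $S$ multiplier updates are allowed. For $\kappa\ge10^4$, $\varepsilon\le1/\kappa$ and $S+1\le\sqrt\kappa\,\ell/(500\log\kappa)$, we prove
$$\frac{c}{\log\kappa}\,\kappa\chi\ell^2\;\le\;(S+1)\,T^*(S)\;\le\;C(\log\kappa)^2\,\kappa\chi\ell^2.\tag{3}$$
Both logarithmic factors disappear when $S+1\le\ell/(16\log\kappa)$.

The upper bound holds on every network. The lower bound holds on every vertex-transitive network with $\chi\ge2$, provided the agents use common coefficients and communicate through the given consensus matrix. For large $\chi$ it also holds, on a product of expanders, for arbitrary coefficients and weights.

Thus the product of the two resources is essentially the square of the optimal complexity $\sqrt{\kappa\chi}\,\ell$. In particular, on these networks, that complexity cannot be attained for large $\chi$ without order $\sqrt\kappa\,\ell/\log\kappa$ multiplier updates.

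Several ingredients of the proofs are borrowed. Functions that reveal their coordinates one at a time go back to Nesterov [14], and links with a flat region or a bounded slope appear in [15], [16]. Our algorithm combines the accelerated proximal point method [17], [18], a gradient correction of the type used in [19], and the repeated averaging of [9]. A related outer loop is used in [20]. The new ingredient in the lower bounds is a device by which recent progress opposes further progress, in a way that convex combinations cannot cancel.

The paper is organized as follows. Section II describes the problem, the class of algorithms and our algorithm. Section III contains auxiliary results, and Section IV constructs two hard problems. The two sides of (3) are proved in Sections V and VI. Section VII revisits consensus-based and optimal algorithms.

*Notation and definitions:* An *array* $\mathbf x=(x_1,\dots,x_N)$ consists of one vector per agent. Its mean is $\bar x$, and $\|\mathbf x\|^2=\frac1N\sum_i\|x_i\|^2$. A vector is identified with the corresponding constant array. We write $\nabla F(\mathbf x)=(\nabla f_i(x_i))_i$ and $(A\mathbf x)_i=\sum_ja_{ij}x_j$. The letters $c,C$ and the symbols $O,\Theta$ involve only absolute constants. Logarithms are natural, and $[s]_+=\max\{s,0\}$.

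## II. Problem description

### A. Communication model

A *network* is a connected undirected graph together with a consensus matrix $A=(a_{ij})$. The matrix is symmetric, stochastic and positive semi-definite, its eigenvalue $1$ is simple, and $a_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors. We denote by $\sigma$ its second largest eigenvalue and set $\chi=1/(1-\sigma)$.

The network is *vertex-transitive* if the permutations preserving $A$ act transitively on the agents. Rings, tori and hypercubes with their lazy random walks are examples.

### B. Optimization model

*Assumption 2.1:* (a) Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex. (b) The minimizer $x^*$ satisfies $\|x^*\|\le1$ and $\|\nabla F(x^*)\|\le L$.

*Assumption 2.2:* Each $f_i$ is twice continuously differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$.

Part (b) of Assumption 2.1 only fixes the unit of length. Our algorithm needs Assumption 2.1 alone, while the hard problems satisfy both assumptions. Throughout the paper,
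$$\kappa=L/\mu\ge10^4,\qquad 0<\varepsilon\le1/\kappa,\qquad \ell=\log(1/\varepsilon).$$

### C. Distributed algorithms

Each agent stores a set of vectors, initially $\{0\}$. An *execution* is a finite sequence of the following operations.

1. *Descent.* For a stored $x$, agent $i$ stores $x-\alpha\nabla f_i(x)$ with $0\le\alpha\le2/L$. If $f_i$ is convex, it may also store the proximal point $u=x-\alpha\nabla f_i(u)$ for any $\alpha>0$.
2. *Averaging.* An agent stores a convex combination of its stored vectors.
3. *Communication round.* Every agent stores copies of any vectors stored by its neighbors.
4. *Multiplier update.* Every agent stores any number of linear combinations of its stored vectors.

We count only the number $T$ of communication rounds and the number $S$ of multiplier updates. The coefficients and the order of the operations may depend on complete knowledge of the problem.

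An execution is *homogeneous* if vectors are stored in arrays, all agents apply the same operations with the same coefficients, and a communication round produces $A\mathbf x$ for any number of stored arrays $\mathbf x$.

*Remark 2.1:* The case $S=0$ contains (1) for $\alpha\le2/L$, the method of [2] for $\alpha\le2a_{ii}/L$, and their variants with repeated local or averaging steps. Algorithm (2) uses one multiplier update per iteration. With $S$ unrestricted, we recover the gradient-based black-box procedures of [7].

We propose the following homogeneous algorithm, referred to as Algorithm $(B)$. It has real parameters $h>0$ and $\gamma\in[0,1)$, and integer parameters $J$ and $t$. Starting from $\mathbf x^0=\mathbf x^{-1}=\boldsymbol\lambda^0=0$, for $r=0,\dots,S$ the agents set
$$\mathbf c^r=\mathbf x^r+\gamma(\mathbf x^r-\mathbf x^{r-1}),\qquad \mathbf a^r=\mathbf c^r-\boldsymbol\lambda^r/h.\tag{4}$$
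They obtain $\mathbf x^{r+1}$ by applying $J$ times, starting at $\mathbf u=\mathbf x^r$, the step
$$\mathbf u\leftarrow A^t\Phi(\mathbf u),\qquad \Phi(\mathbf u)=\frac{L}{L+h}\Big(\mathbf u-\frac1L\nabla F(\mathbf u)\Big)+\frac{h}{L+h}\,\mathbf a^r.\tag{5}$$
If $r<S$, they then set
$$\boldsymbol\lambda^{r+1}=\boldsymbol\lambda^r-(I-A^t)\big(\boldsymbol\lambda^r+\nabla F(\mathbf x^{r+1})\big).\tag{6}$$
The output is $\mathbf x^{S+1}$.

*Remark 2.2:* Step (5) uses only the first three operations, and $\mathbf a^0=0$. To carry out (6), the agents spend $t$ rounds applying $A^t$ to $\boldsymbol\lambda^r$, $\mathbf x^{r+1}$ and $\mathbf x^{r+1}-\nabla F(\mathbf x^{r+1})/L$. One multiplier update then produces both $\boldsymbol\lambda^{r+1}$ and $\mathbf a^{r+1}$. Hence $(B)$ uses $S$ multiplier updates and at most $(S+1)(J+1)t$ rounds.

## III. Auxiliary results

We prove the lower bound simultaneously in two settings.

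**Setting (H).** The network is any vertex-transitive network with $\chi\ge2$, and executions are homogeneous.

**Setting (U).** Executions are unrestricted, and the network is defined as follows.

There is an absolute constant $\gamma_0\in(0,1)$ such that, for every sufficiently large even $M$, some cubic graph on $M$ vertices has a lazy random walk with spectral gap at least $\gamma_0$ [21]. Choose such a graph with $4\kappa/\varepsilon\le M\le C\kappa/\varepsilon$. Given $\chi\ge1/\gamma_0$, take the Cartesian product of $d=\lfloor\gamma_0\chi\rfloor$ copies. The walk that updates one uniformly chosen factor has gap at least $\gamma_0/d\ge1/\chi$. Let $A$ be its convex combination with $I$ whose gap is exactly $1/\chi$. This network has $N\le(C\kappa/\varepsilon)^\chi$ agents.

The first result attaches a vector $v_i$ to each agent. The set $V_i(s)$ describes what these vectors can look like at agent $i$ after $s$ rounds.

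*Proposition 3.1:* In either setting there are a number $\tau\ge c\chi$, vectors $v_i$ with $\|v_i\|\le1$ and $\sum_iv_i=0$, and compact convex sets $\{v_i\}=V_i(0)\subseteq V_i(1)\subseteq\cdots$ such that
$$\langle v_i,v\rangle\ge\tfrac14e^{-s/\tau}-\nu\quad\text{for all }v\in V_i(s),\qquad \nu=\varepsilon/\kappa.\tag{7}$$
In Setting (H), moreover, $\|v_i\|=1$, $\sum_ja_{ij}v_j=\sigma v_i$ and $\sigma V_i(s)\subseteq V_i(s+1)$. In Setting (U), $V_j(s)\subseteq V_i(s+1)$ whenever $i$ and $j$ are neighbors.

*Proof:* In Setting (H), let the columns of $Q$ be an orthonormal basis of the eigenspace of $\sigma$. The projection $QQ'$ commutes with all permutations preserving $A$, so the rows of $Q$ have equal norms. Let $v_i$ be the normalized $i$th row, and put $V_i(s)=[\sigma^s,1]\,v_i$. All claims hold with $\tau=1/\log(1/\sigma)$, and $\tau\ge\chi/2$ because $\sigma\ge1/2$.

In Setting (U), for each vertex $a$ of the cubic graph define $q_a\in\mathbb R^M$ by $q_a(a')=4^{-\operatorname{dist}(a,a')}$. At most $3\cdot2^{r-1}$ vertices lie at distance $r\ge1$ from $a$. Hence the entries of $q_a$ sum to at most $5/2$, and $\|q_a\|^2\le17/14$. Also $\langle q_a,q_{a'}\rangle\ge4^{-\operatorname{dist}(a,a')}$.

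The mean $\bar q$ of the $q_a$ has entries in $[0,5/(2M)]$. Therefore the vectors $\tilde q_a=(q_a-\bar q)/2$ have norm at most one, sum to zero, and satisfy
$$\langle\tilde q_a,\tilde q_{a'}\rangle\ge\tfrac14\,4^{-\operatorname{dist}(a,a')}-4/M.$$
For an agent $i=(i_1,\dots,i_d)$, set $v_i=d^{-1/2}(\tilde q_{i_1},\dots,\tilde q_{i_d})$. Distances add over the factors, so Jensen's inequality gives
$$\langle v_i,v_j\rangle\ge\tfrac14\,4^{-\operatorname{dist}(i,j)/d}-\nu.$$
Take $V_i(s)=\operatorname{conv}\{v_j:\operatorname{dist}(i,j)\le s\}$ and $\tau=d/\log4$. ∎

We say that a vector $y$ has *history* $u=(u_0,\dots,u_k)\ge0$ at agent $i$ and time $k$ if
$$y\in\sum_{l=0}^ku_l\,V_i(k-l).$$
The pairs $(y,u)$ with this property form a closed convex cone. By (7),
$$\langle v_i,y\rangle\ge\sum_{l=0}^ku_l\big(\tfrac14e^{-(k-l)/\tau}-\nu\big).\tag{8}$$

Until the end of Section V we scale the functions so that $L=2$ and $\mu=2/\kappa$, and we write $G_i(x)=x-\nabla f_i(x)$. The variable $x$ consists of $m$ *blocks* $(z_r,y_r)$, where $z_r$ is a scalar and $y_r$ has the dimension of $v_i$. Both hard problems have the form
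$$f_i(x)=\tfrac b2\|x\|^2+\Psi\big(z_1,\dots,z_m,\langle v_i,y_1\rangle,\dots,\langle v_i,y_m\rangle\big),\tag{9}$$
with $b$ and $\Psi$ independent of $i$.

*Proposition 3.2:* Let the functions (9) satisfy Assumption 2.2. Let $\mathcal C_i(k)$, $0\le k\le K$, be closed convex sets with the following properties.

(a) $G_i(\mathcal C_i(k))\subseteq\mathcal C_i(k)$.

(b) For $k<K$, the set $\mathcal C_i(k+1)$ contains $\mathcal C_i(k)$. In Setting (U) it also contains $\mathcal C_j(k)$ for every neighbor $j$. In Setting (H) it also contains the image of $\mathcal C_i(k)$ under $(z,y)\mapsto(z,\sigma y)$.

Suppose that at some moment the vectors stored by each agent $i$ lie in $\mathcal C_i(0)$. Then, until the next multiplier update, they lie in $\mathcal C_i(k)$ when $k\le K$ further rounds have taken place.

*Proof:* A gradient step from $x$ is a convex combination of $x$ and $G_i(x)$. A proximal point is the fixed point of $u\mapsto(x+\alpha G_i(u))/(1+\alpha)$. This map is a contraction, since $G_i$ is nonexpansive, and it preserves $\mathcal C_i(k)$ when $x\in\mathcal C_i(k)$. Thus descent and averaging preserve $\mathcal C_i(k)$. In Setting (U), property (b) accounts for communication.

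In Setting (H), consider the arrays whose $i$th entry has blocks $(z_r,\hat y_rv_i)$, with scalars $z_r,\hat y_r$ independent of $i$. They form a linear space. By (9) and $\|v_i\|=1$, this space is preserved by $\nabla F$, and hence by gradient and proximal steps. The matrix $A$ acts on it as $(z,y)\mapsto(z,\sigma y)$. Every stored array therefore belongs to this space, and (b) again accounts for communication. ∎

*Remark 3.1:* By Proposition 3.1, if $y$ has history $u$ at time $k$, then each of the operations in (b) gives a vector with history $(u,0)$ at time $k+1$. This will give property (b) for both families of sets below.

Finally, we say that the execution has *level at most $j$* at a given moment if all stored vectors vanish in the blocks $r>j$. The initial level is zero. Neither a communication round nor a multiplier update raises the level.

## IV. Two problems on which averaging is slow

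Both constructions use the convex, twice continuously differentiable function $\varphi$ defined by $\varphi(0)=0$ and
$$\varphi'(s)=\begin{cases}0,&s\le1/2,\\ (s-1/2)^2/2,&1/2\le s\le3/2,\\ s-1,&3/2\le s\le2,\\ 3/2-(3-s)^2/2,&2\le s\le3,\\ 3/2,&s\ge3.\end{cases}$$
It satisfies
$$0\le\varphi''\le1,\qquad \varphi'(2)=1,\qquad 0\le\varphi'(s)\le\min\{2,[s]_+\},\qquad \varphi'(s)\le\max\{\tfrac12,s-1\}.\tag{10}$$

In both problems, a step by agent $i$ that pushes $z_r$ forward also adds a positive multiple of $v_i$ to $y_r$. By (8), this contribution opposes further steps until communication has dispersed it.

### A. A cascade of well separated scales

Fix $\eta$ with $\varepsilon\le\eta\le\kappa^{-4}$, and put
$$b=4/\kappa,\qquad \beta^2=1/(2b),\qquad w_r=(\eta/10)^r.$$
Let $H(s)$ equal $0$ for $s\le0$, $6s^5-15s^4+10s^3$ on $[0,1]$, and $1$ for $s\ge1$. Then $0\le H\le1$, $|H'|\le2$ and $|H''|\le6$. Define $g_1\equiv3$ and, for $r\ge2$,
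$$g_r(z)=3H\Big(\frac{z/w_{r-1}-1+\eta}{\eta}\Big).$$
The first problem is
$$f_i(x)=\frac b2\|x\|^2+b\sum_{r=1}^mw_r^2\,\varphi\Big(g_r(z_{r-1})-\frac{z_r+\beta\langle v_i,y_r\rangle}{w_r}\Big).\tag{11}$$

*Proposition 4.1:* The functions (11) satisfy Assumptions 2.1 and 2.2. The minimizer is given by $z_r^*=w_r$ and $y_r^*=0$.

*Proof:* We have $w_r|g_r'|\le0.6$ and $w_r^2|g_r''|\le0.18$. The terms of the Hessian that contain $g_r''$ form a diagonal matrix of norm at most $0.36b$. The terms that contain $\varphi''$ are positive semi-definite. In a direction $\dot x$ their sum is at most
$$b\sum_r\big(0.6|\dot z_{r-1}|+|\dot z_r|+\beta\|\dot y_r\|\big)^2\le\max\{4.08b,\;3b\beta^2\}\|\dot x\|^2=\tfrac32\|\dot x\|^2,$$
where $\dot z_0=0$. Hence $0.64bI\preceq\nabla^2f_i\preceq(1.5+1.36b)I$, which gives Assumption 2.2.

At the stated point, $g_r=3$, $g_r'=0$, and every argument of $\varphi$ equals $2$. The $z$-components of $\nabla f_i$ vanish. Its $y_r$-component is $-b\beta w_rv_i$, which has mean zero over $i$. The point is therefore the minimizer. Assumption 2.1(b) follows from $\sum_rw_r^2\le1$ and $b\beta\le1$. ∎

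*Proposition 4.2:* For problem (11), a part of an execution with no multiplier update and at most
$$K^*=\frac{\tau\kappa\log^2(1/\eta)}{192}$$
communication rounds raises the level by at most one.

*Proof:* Suppose the level is initially at most $r-1$, where $r\le m$. Write $z=z_r/w_r$ and $y=y_r/(\beta w_r)$. Set
$$t_0=\frac\tau4\log\frac1\eta,\qquad E_l=\sqrt\eta\,e^{-6bl/t_0}.$$
The definition of $K^*$ gives $E_k\ge\eta$ for $k\le K^*$. Since $\eta\le\kappa^{-4}$, we also have
$$\tfrac14e^{-t_0/\tau}\ge12\sqrt\eta,\qquad b/2\ge e^{6b}\sqrt\eta,\qquad \nu\le2b\eta.\tag{12}$$

For $k\le K^*$, define $\mathcal C_i(k)$ as follows. The blocks before $r$ are arbitrary, and the blocks after $r$ vanish. For block $r$, there must exist a history $u$ of $y$ at $(i,k)$ and a probability vector $(p_*,p_0,\dots,p_k)$ such that
$$z=\sum_lu_l,\qquad u_l\ge\frac b2p_l,\qquad 1-z\ge\frac b2p_*+\sum_lp_lE_l.\tag{13}$$
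These sets are closed and convex, and they satisfy Proposition 3.2(b) by Remark 3.1. The initially stored vectors belong to $\mathcal C_i(0)$, with $u=0$ and $p_*=1$. It remains to prove invariance under $G_i$.

By (13), $z\le1-\eta$. All terms of (11) after the $r$th therefore have zero gradient, and the later blocks remain zero. On block $r$, the map $G_i$ acts by
$$(z^+,y^+)=(1-b)(z,y)+b\xi\,(1,v_i),$$
where, by (10) and $g_r\le3$,
$$0\le\xi\le\max\big\{\tfrac12,\;2-z-\beta^2\langle v_i,y\rangle\big\}.$$
We update the history by multiplying it by $1-b$ and adding $b\xi$ to $u_k$.

If $\xi\le1/2$, then $1-z^+\ge b/2$, and (13) holds with $p_*=1$.

Suppose $\xi>1/2$. Then $u_k^+\ge b/2$ and
$$1-z^+\ge(1-2b)(1-z)+\tfrac12\langle v_i,y\rangle.$$
Let $P=\sum_{l\ge k-t_0}p_l$. By (12) and (13),
$$1-z\ge\big(P+(1-P)(1+6b)\big)E_k.$$
By (8), (12) and (13),
$$\tfrac12\langle v_i,y\rangle\ge3b\sqrt\eta\,P-\nu/2\ge(3bP-b)E_k.$$
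The resulting lower bound on $(1-z^+)/E_k$ is affine in $P$. It equals $1$ at $P=1$, and $1+3b-12b^2\ge1$ at $P=0$. Thus $1-z^+\ge E_k$, and (13) holds with $p_k=1$. Proposition 3.2 completes the proof. ∎

### B. A chain along which progress is diffusive

Define $\zeta>0$ by $2\cosh\zeta-2=24/\kappa$, so that $4/\sqrt\kappa\le\zeta\le5/\sqrt\kappa$. In this subsection we put
$$m=\Big\lfloor\frac{\ell}{2\zeta}\Big\rfloor,\qquad w_r=\kappa^{-3/4}e^{-\zeta r},\qquad z_r^*=\frac\kappa8(1-e^{-\zeta})w_r.$$
With $z_0$ fixed at the constant $z_0^*$, the second problem is
$$f_i(x)=\frac\mu2\|x\|^2+\frac{\mu z_m^2}{2(e^\zeta-1)}+\frac14\sum_{r=1}^mw_r^2\,\varphi\Big(\frac{z_{r-1}-z_r-\langle v_i,y_r\rangle}{w_r}-1\Big).\tag{14}$$

*Proposition 4.3:* The functions (14) satisfy Assumptions 2.1 and 2.2. The minimizer has blocks $(z_r^*,0)$, and $z_m^*>\varepsilon$.

*Proof:* All terms are convex. Moreover,
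$$\sum_r\big(\dot z_{r-1}-\dot z_r-\langle v_i,\dot y_r\rangle\big)^2\le5\|\dot x\|^2.$$
Hence $\mu I\preceq\nabla^2f_i\preceq(\mu+\mu/\zeta+5/4)I\preceq2I$.

The definition of $\zeta$ gives $z_{r-1}^*-z_r^*=3w_r$. Every argument of $\varphi$ therefore equals $2$ at the stated point. The $z$-components of the gradient vanish because
$$\mu z_r^*=\tfrac14(w_r-w_{r+1}),\qquad \frac{\mu z_m^*}{e^\zeta-1}=\tfrac14w_{m+1}.$$
The $y_r$-component is $-w_rv_i/4$, which has mean zero over $i$.

Assumption 2.1(b) follows from $z_r^*\le\sqrt\kappa\,w_r$ and $\sum_{r\ge1}w_r^2\le1/(8\kappa)$. Finally, $z_m^*\ge\frac14\kappa^{-1/4}\sqrt\varepsilon>\varepsilon$. ∎

The next result is a maximum principle with an exponential comparison function, as in the usual proof of Gaussian bounds for the heat equation.

*Proposition 4.4:* Let $2\zeta\le\theta\le1/7$. For problem (14), a part of an execution with no multiplier update and $K$ communication rounds raises the level by at most
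$$\frac{3\log\kappa}{\theta}+\frac{96\,\theta K}{\tau}.$$

*Proof:* Suppose the level is initially at most $j$. Put
$$\omega=\frac{48\theta^2}{\tau},\qquad \Delta=\Big\lceil\frac2\theta(\log\kappa+\theta+\omega K)\Big\rceil.$$
The integer $\Delta$ is at most the claimed bound. We show that the level stays at most $j+\Delta$, and we may assume $j+\Delta<m$. Define
$$B_r(l)=\kappa\,w_{j+1}\,e^{-\theta(r-j-1)+\omega l}.$$

Let $\mathcal C_i(k)$ consist of the following vectors. The first $j$ blocks are arbitrary. For $r>j$, the vector $y_r$ has a history $(u_{r,0},\dots,u_{r,k})$ at $(i,k)$, with total $U_r$, and
$$z_r=U_r-U_{r+1},\qquad \sum_{l'\le l}u_{r,l'}\le B_r(l)\ \ (0\le l\le k),\qquad U_r=0\ \ (r>j+\Delta).\tag{15}$$
These sets are closed and convex. They satisfy Proposition 3.2(b) by Remark 3.1 and because $B_r(l)$ increases with $l$. The initially stored vectors lie in $\mathcal C_i(0)$.

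On $\mathcal C_i(k)$ we have $z_m=0$, so the second term of (14) has zero gradient. Write $d_r=z_{r-1}-z_r-\langle v_i,y_r\rangle$. The map $G_i$ multiplies the histories by $1-\mu$ and adds to $u_{r,k}$ the amount
$$\delta_r=\tfrac14w_r\,\varphi'(d_r/w_r-1),\qquad 0\le\delta_r\le\min\big\{\tfrac12w_r,\ \tfrac14[d_r-w_r]_+\big\}.$$
This preserves the first relation in (15), and the second for $l<k$. We must check that $U_r^+\le B_r(k)$, and that $\delta_r=0$ for $r>j+\Delta$.

For $r=j+1$, we have $\mu B_r(k)\ge2w_r$, and so $U_r^+\le(1-\mu)B_r(k)+w_r/2\le B_r(k)$.

Now let $j+2\le r\le j+\Delta$. There is nothing to prove if $\delta_r=0$, so suppose $\delta_r>0$. Let $U_r^{\rm old}=\sum_{l<k-\tau}u_{r,l}$. By (15) and (8),
$$U_r^{\rm old}\le e^{-\omega\tau}B_r(k),\qquad \langle v_i,y_r\rangle\ge\tfrac1{12}(U_r-U_r^{\rm old})-\nu U_r.$$
Since $z_{r-1}-z_r=U_{r-1}-2U_r+U_{r+1}$ and $\nu/4\le\mu$, we obtain
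$$\begin{aligned}U_r^+&\le\big(\tfrac12-\tfrac1{48}\big)U_r+\tfrac14(U_{r-1}+U_{r+1})+\tfrac1{48}U_r^{\rm old}\\ &\le B_r(k)\Big[1+\tfrac14(2\cosh\theta-2)-\tfrac1{48}\big(1-e^{-48\theta^2}\big)\Big]\le B_r(k).\end{aligned}$$
The last step uses $2\cosh\theta-2\le2\theta^2$ and $1-e^{-48\theta^2}\ge24\theta^2$, both valid for $\theta\le1/7$.

For $r=j+\Delta+1$, the inequality $(\theta-\zeta)\Delta\ge\log\kappa+\theta+\omega K$ gives
$$d_r=U_{r-1}\le B_{j+\Delta}(K)\le w_{j+1}e^{-\zeta\Delta}=w_r.$$
Hence $\delta_r=0$. For larger $r$ we have $d_r=0$, and again $\delta_r=0$. Proposition 3.2 completes the proof. ∎

## V. Lower bound on the number of communication rounds

*Theorem 5.1:* Let $\kappa\ge10^4$ and $\varepsilon\le1/\kappa$, and let $S\ge0$ be an integer with $S+1\le\sqrt\kappa\,\ell/(500\log\kappa)$. In each of the Settings (H) and (U) there is a finite-dimensional problem, satisfying Assumptions 2.1 and 2.2, with the following property. If an execution uses at most $S$ multiplier updates and some agent stores a vector within distance $\varepsilon$ of $x^*$, then
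$$T\ge\frac{c\,\kappa\chi\ell^2}{(S+1)\log\kappa}.\tag{16}$$
If $S+1\le\ell/(16\log\kappa)$, then
$$T\ge\frac{c\,\kappa\chi\ell^2}{S+1}.\tag{17}$$

*Proof:* Suppose first that $S+1\le\ell/(16\log\kappa)$. Use problem (11) with $m=2(S+1)$ and $\eta=\varepsilon^{1/(2m)}$. Then $\varepsilon\le\eta\le\kappa^{-4}$ and
$$z_m^*=(\eta/10)^m>\eta^{2m}=\varepsilon.$$
The execution must therefore reach level $m$.

Cut the execution at every multiplier update and at every $(\lfloor K^*\rfloor+1)$th communication round. The operations at the cuts do not raise the level. There are at most $S+1+T/K^*$ remaining parts, and by Proposition 4.2 each raises the level by at most one. Consequently
$$T\ge(S+1)K^*=\frac{\tau\kappa\ell^2}{3072\,(S+1)}.$$
Since $\tau\ge c\chi$, this proves (17), and hence (16) in this range.

Suppose next that $S+1>\ell/(16\log\kappa)$. Use problem (14), for which $m\ge\sqrt\kappa\,\ell/11$. By Proposition 4.3, the execution must again reach level $m$. Cutting only at the multiplier updates and summing the bounds of Proposition 4.4, we get
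$$m\le\frac{3(S+1)\log\kappa}{\theta}+\frac{96\,\theta T}{\tau}\qquad\text{for all }\theta\in[2\zeta,1/7].$$
Choose $\theta=\max\{2\zeta,\;6(S+1)(\log\kappa)/m\}$. The assumptions on $\kappa$ and $S$ ensure $\theta\le1/7$. Then
$$T\ge\frac{\tau m}{192\,\theta}\ge c\chi\min\Big\{\kappa\ell,\ \frac{\kappa\ell^2}{(S+1)\log\kappa}\Big\}.$$
In the present range the second term in the minimum is at most $16$ times the first, and (16) follows. ∎

## VI. Convergence analysis of Algorithm $(B)$

We use the standard potential inequality for Nesterov's method; see [22, Chapter 4]. Let $e$ be $\theta^2$-strongly convex with $1$-Lipschitz gradient and minimum value $e(x^*)=0$. Define
$$W(x,x^-)^2=e(x)+\tfrac12\big\|(x-x^*)-(1-\theta)(x^--x^*)\big\|^2.$$
If $y=x+\frac{1-\theta}{1+\theta}(x-x^-)$, then
$$W\big(y-\nabla e(y),\,x\big)\le\sqrt{1-\theta}\;W(x,x^-).\tag{18}$$
Since $\|\nabla e\|^2\le2e$, the function $\sqrt e$ is $2^{-1/2}$-Lipschitz. Hence $W$ is $1$-Lipschitz in its first argument.

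*Theorem 6.1:* Let Assumption 2.1 hold on an arbitrary network, with $\kappa\ge10^4$ and $\varepsilon\le1/\kappa$. For every integer $S\ge0$ with $S+1\le\sqrt\kappa\,\ell$, the parameters of $(B)$ can be chosen from $L,\mu,\chi,\varepsilon,S$ so that $\|\mathbf x^{S+1}-x^*\|\le\varepsilon$ and
$$T\le\frac{C\,\kappa\chi\ell^2(\log\kappa)^2}{S+1}.$$
If $S+1\le\ell/\log\kappa$, the factor $(\log\kappa)^2$ can be omitted.

*Proof:* Scale the functions so that $L=1$ and $\mu=1/\kappa$. Put
$$s=\frac{\ell}{S+1},\qquad \rho=e^{-2s},\qquad \theta=1-\rho^4,\qquad h=\mu(\theta^{-2}-1),\qquad \gamma=\frac{1-\theta}{1+\theta}.$$
Since $s\ge\kappa^{-1/2}$, we have $\theta\ge1-\rho\ge\kappa^{-1/2}$, and so $0<h\le1$. Further, let
$$\delta=\frac{\mu+h}{1+h},\qquad \xi=\frac{\rho^2(1-\rho)}{7\sqrt\kappa},\qquad J=\Big\lceil\frac4\delta\log\frac{18}\xi\Big\rceil,\qquad t=\Big\lceil\chi\log\frac{144}{\delta\xi}\Big\rceil.$$
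Then $\sigma^t\le\delta\xi/144$. Define
$$X_r=\|\mathbf x^r-x^*\|,\qquad \Lambda_r=\|\boldsymbol\lambda^r+\nabla F(x^*)\|,\qquad R_r=\max\{X_r,X_{r-1}\}+\Lambda_r.$$
By (6), every $\boldsymbol\lambda^r$ has mean zero.

*The inner iterations.* Let $p$ minimize $f(x)+\frac h2\|x-\bar c^r\|^2$. The proximal map is nonexpansive and fixes $x^*$, so
$$\|p-x^*\|\le\|\mathbf c^r-x^*\|\le3\max\{X_r,X_{r-1}\}.$$
It follows that
$$\|\Phi(p)-p\|=\frac{\|\nabla F(p)+\boldsymbol\lambda^r+h(p-\mathbf c^r)\|}{1+h}\le9R_r.$$

For an inner iterate $\mathbf u$, put $Y=\|\bar u-p\|$, $D=\|\mathbf u-\bar u\|$ and $Z=Y+2D$. The map $x\mapsto x-\nabla f(x)$ is $(1-\mu)$-Lipschitz, the map $\Phi$ is $2$-Lipschitz, and the mean of $\Phi(p)$ is $p$. One step (5) therefore gives
$$Y^+\le(1-\delta)Y+D,\qquad D^+\le\sigma^t(2Z+9R_r).$$
Using $\delta\le1$ and $4\sigma^t\le\delta/4$, we get
$$Z^+\le(1-\delta/4)Z+18\sigma^tR_r.$$
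Initially $Z\le\sqrt5\,\|\mathbf x^r-p\|\le9R_r$. After $J$ steps,
$$\|\mathbf x^{r+1}-p\|\le\big(9e^{-\delta J/4}+72\sigma^t/\delta\big)R_r\le\xi R_r.\tag{19}$$

*The outer iterations.* Consider the normalized Moreau envelope
$$e(y)=\frac1h\min_x\Big\{f(x)-f(x^*)+\frac h2\|x-y\|^2\Big\}.$$
It has a $1$-Lipschitz gradient, is strongly convex with constant $\mu/(\mu+h)=\theta^2$, and satisfies $p=\bar c^r-\nabla e(\bar c^r)$. Let $W_r=W(\bar x^r,\bar x^{r-1})$. Strong convexity gives $\|\bar x^r-x^*\|\le2\sqrt\kappa\,W_r$. From (18) and (19),
$$W_{r+1}\le\rho^2W_r+\xi R_r,\qquad X_{r+1}\le2\sqrt\kappa\,W_{r+1}+\xi R_r.\tag{20}$$
Equation (6) can be rewritten as
$$\boldsymbol\lambda^{r+1}+\nabla F(x^*)=A^t\big(\boldsymbol\lambda^r+\nabla F(x^*)\big)-(I-A^t)\big(\nabla F(\mathbf x^{r+1})-\nabla F(x^*)\big).$$
The array $\boldsymbol\lambda^r+\nabla F(x^*)$ has mean zero, $\sigma^t\le\xi$, and $\|I-A^t\|\le1$. Hence
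$$\Lambda_{r+1}\le\xi R_r+X_{r+1}.\tag{21}$$

We claim that
$$W_r\le\rho^r,\qquad X_r\le3\sqrt\kappa\,\rho^r,\qquad \Lambda_r\le4\sqrt\kappa\,\rho^r.$$
These bounds hold at $r=0$ by Assumption 2.1(b), and also $X_{-1}\le1$. If they hold up to $r$, then $R_r\le7\sqrt\kappa\,\rho^{r-1}$, so that $\xi R_r\le(1-\rho)\rho^{r+1}$. Inequalities (20) and (21) give the three bounds at $r+1$. In particular,
$$X_{S+1}\le3\sqrt\kappa\,\varepsilon^2\le\varepsilon.$$

*The number of rounds.* We have $1/\delta\le2\kappa\theta^2$, $\theta\le\min\{1,8s\}$ and $\log(1/(\delta\xi))=O(s+\log\kappa)$. Remark 2.2 gives
$$T\le C(S+1)\,\kappa\chi\,\min\{1,s\}^2\,(s+\log\kappa)^2.$$
The product $\min\{1,s\}(s+\log\kappa)$ is always at most $s(1+\log\kappa)$, and it is at most $2s$ when $s\ge\log\kappa$. Both assertions follow. ∎

## VII. Consensus-based and optimal algorithms revisited

Fix Setting (H) or (U). Let $T^*(S)$ be the least $T$ such that every problem satisfying Assumptions 2.1 and 2.2 can be solved to accuracy $\|\mathbf x-x^*\|\le\varepsilon$ with at most $T$ rounds and $S$ multiplier updates. Theorems 5.1 and 6.1 together give (3). We now examine the two ends of the range.

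### A. Algorithms without multiplier updates

*Corollary 7.1:* In Settings (H) and (U), for $\kappa\ge10^4$ and $\varepsilon\le\kappa^{-16}$,
$$T^*(0)=\Theta\big(\kappa\chi\log^2(1/\varepsilon)\big).$$

*Proof:* Apply (17) and the last assertion of Theorem 6.1 with $S=0$. ∎

Each of the three factors in $\sqrt\kappa\cdot\sqrt\chi\cdot\ell$ is therefore squared when only averaging and descent are allowed. Memory, local steps and adaptive coefficients do not change this. On a ring, the topology of the example in [1], the lazy random walk has $\chi=1/\sin^2(\pi/N)$. For $N\ge4$, the complexity of homogeneous consensus-based algorithms on this network is thus $\Theta(\kappa N^2\ell^2)$.

### B. Algorithms with optimal communication

*Corollary 7.2:* In Settings (H) and (U), for $\kappa\ge10^4$ and $\varepsilon\le1/\kappa$,
$$T^*(S)\ge c\sqrt\kappa\,\chi\,\ell\quad\text{if } S+1\le\frac{\sqrt\kappa\,\ell}{500\log\kappa},\qquad\quad T^*(S)\le C\sqrt{\kappa\chi}\,\ell\quad\text{if } S\ge C\sqrt\kappa\,\ell.$$

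*Proof:* The first inequality follows from (16). For the second, we use the algorithm OPAPC of [8] with gossip matrix $I-A$. Under our assumptions it reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\,\ell)$ iterations. Each iteration consists of one gradient evaluation, linear combinations, and one application of a polynomial in $A$ of degree $O(\sqrt\chi)$. The agents can store the successive powers of $A$ applied to an array and combine them afterwards. Each iteration then takes $O(1)$ multiplier updates and $O(\sqrt\chi)$ rounds. ∎

Thus $T^*$ falls by a factor of order at least $\sqrt\chi$ while $S$ grows by a factor of order $\log\kappa$. For large $\chi$, the number of multiplier updates in [8] cannot be reduced by more than that logarithmic factor without losing the optimal communication bound.

*Remark 7.1:* A large network is unavoidable in Setting (U). On a graph of diameter $D$, unrestricted agents can compute an exact average by convex combinations in $D$ rounds. They can then run gradient descent in $O(\kappa D\ell)$ rounds with $S=0$. The bound of Corollary 7.1 therefore requires $D\ge c\chi\ell$. Setting (H) has no such requirement.

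## VIII. Conclusions

We showed that communication rounds and multiplier updates are inversely related. In the two settings considered, and for $S+1\le\sqrt\kappa\,\ell/(500\log\kappa)$, the product $(S+1)T^*(S)$ is $\kappa\chi\log^2(1/\varepsilon)$ up to powers of $\log\kappa$. The algorithm that attains this bound stores a fixed number of vectors per agent and allows non-convex local functions.

Three questions remain open. For $S+1>\ell/(16\log\kappa)$, our bounds differ by a factor of order at most $(\log\kappa)^3$. The lower bound for homogeneous algorithms is not proved for general networks. Finally, the model does not include operations that leave the span of the gradients, such as coordinate-wise scaling.
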